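# A tight trade-off between extra centers and extra relabelings for label-consistent $k$-center with ambient centers

Claude

*Autonomous unpublished manuscript*

## Abstract

A published clustering must be revised when its data change, and its users expect most labels to survive. *Label-consistent $k$-center*, introduced by Gadekar, Gionis and Marette, asks for the $k$-clustering of smallest radius that relabels at most $b$ points. They obtain approximation factor 3 in polynomial time and factor 2 in time $2^k\,\mathrm{poly}(n)$.

We ask what a polynomial-time algorithm must be given in order to beat factor 3. Allow it $\beta b$ relabelings and $(1+\gamma)k+1$ centers, for rational constants $\beta\ge1$ and $\gamma\ge0$. When centers may be any points of a finite metric space containing the data, the best factor, unless P = NP, is exactly 2 if $\beta\gamma\ge1/4$ and exactly 3 otherwise.

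The same curve governs the original model, where all centers are data points, under the $\ell_p$ objective for sufficiently large finite $p$. There, factor $2+\epsilon$ is achievable above the curve and factor $3-\epsilon$ is NP-hard below it. For $k$-center in the original model we obtain the algorithm but not the matching lower bound.

## 1 Introduction

Once a clustering is in use, changing it has a price. Gadekar, Gionis and Marette [11] model this price by a hard budget. They are given data $X$, a *historical clustering* of $X$ with $k$ centers, and a number $b$, and they seek the best $k$-clustering in which at most $b$ points change their center. For the $k$-center objective, their algorithm GreedyAndProject has factor 3 and runs in polynomial time. Their algorithm OverCover has factor 2, but it tries all $2^k$ ways of choosing the historical centers to close.

Consider a provider that has assigned its clients to $k$ servers, and whose demand has since shifted. To get a better guarantee without an exponential search, it could rent a few more servers, or it could move more clients than planned. How much of each is needed, and can one replace the other?

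We allow the algorithm $\beta b$ relabelings and $(1+\gamma)k+1$ centers, and compare it with the optimum for $b$ and $k$. We consider two kinds of instances.

- In a *proper* instance all centers are data points. This is the formal model of [11].
- In an *ambient* instance, centers may also be other points of the metric space.

Centers outside the data arise naturally when points expire. For example, the evolutionary experiments of [11] use the centers of one time slice as historical centers for the next slice.

Our contributions are the following.

- We give a polynomial-time 2-approximation for $k$-center whenever $\beta\gamma\ge1/4$, on both kinds of instances (Theorem 1(i)). In particular, $k/4+1$ extra centers remove the exponential search from OverCover with no extra relabeling.
- We prove that on ambient instances it is NP-hard to beat factor 3 whenever $\beta\gamma<1/4$ (Theorem 1(ii)). This is our main result. On such instances GreedyAndProject remains optimal against algorithms with 24% more centers. It also remains optimal against algorithms with $k+o(k)$ centers and any constant multiple of the budget.
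- We show that the same curve separates factors $2+\epsilon$ and $3-\epsilon$ on proper instances, for the $\ell_p$ objective with $p$ finite and sufficiently large (Theorem 2).

Our factor-3 lower bounds do not cover proper instances with $p=\infty$, and we do not claim that the curve is tight there.

## 2 Related work

**Label-consistent clustering.** The lower bound in [11] is $2-\epsilon$, inherited from ordinary $k$-center. Chakraborty et al. [3] independently gave a 6-approximation for a closely related model. They also use one extra center, or a $(1+\epsilon)$-fold budget, to obtain guarantees for $k$-median. Gadekar et al. [12] let centers move without a charge, and list 3 as the best polynomial-time factor for label-consistent $k$-center. Earlier work [5, 15] charges for changes of centers rather than of labels.

**Factor-three barriers.** Beating factor 3 is NP-hard for $k$-supplier [14], for $k$-center with costs [4], and for fair $k$-center [20]. These reductions make certain points unusable as centers. Here every point is usable, and the algorithm may place a linear number of centers wherever it likes. Without the relabeling constraint, ambient $k$-center still has a 2-approximation by greedy carving [13].

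**Techniques.** Lemma 3 adapts the hypergraph vertex cover reduction of Dinur, Guruswami, Khot and Regev [8]. The layering and the decoding through disjoint sets are theirs. We replace their intersection theorem by a two-family version, proved with Marton's coupling method [18].

We need soundness for two unrelated dense sets. Bansal and Khot [2] obtained soundness of this kind for graphs from a strengthened Unique Games Conjecture. Since we can afford large hyperedges, we obtain it unconditionally from a product construction, analyzed in the manner of Erdős's box argument [10].

Our algorithms build on OverCover, systematic sampling [17] and LP filtering [16].

## 3 Label-consistent clustering with extra resources

An instance consists of:

- a finite metric space $(V,d)$ and data $X\subseteq V$, with $|X|=n$;
- historical centers $H\subseteq V$, with $|H|=k$, and historical labels $\ell_H:X\to H$;
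- an integer budget $b$.

We call all such instances *ambient*, and those with $V=X$ *proper*.

A clustering is a set $C\subseteq V$ with a map $\ell_C:X\to C$. It *relabels* $x$ if $\ell_C(x)\ne\ell_H(x)$. Its cost is the $\ell_p$ norm of the vector $(d(x,\ell_C(x)))_{x\in X}$, and $p=\infty$ gives $k$-center. It is *feasible* if it has at most $k$ centers and relabels at most $b$ points. We write $\mathrm{opt}$ for the least cost of a feasible clustering.

**Definition 1.** A *$(\beta,\gamma)$-solution* relabels at most $\beta b$ points and has at most $(1+\gamma)k+1$ centers. A *$(\rho,\beta,\gamma)$-approximation* is a $(\beta,\gamma)$-solution of cost at most $\rho\cdot\mathrm{opt}$.

Throughout, $\beta\ge1$ and $\gamma\ge0$ are fixed rationals.

**Theorem 1.** *Consider ambient instances with $p=\infty$.*

*(i) If $\beta\gamma\ge1/4$, a $(2,\beta,\gamma)$-approximation can be found in polynomial time.*

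*(ii) If $\beta\gamma<1/4$, finding a $(3-\epsilon,\beta,\gamma)$-approximation is NP-hard for every $\epsilon>0$.*

**Theorem 2.** *For every $\epsilon>0$ there is $p_0=p_0(\beta,\gamma,\epsilon)$ such that the following hold on proper instances, for every fixed integer $p\ge p_0$.*

*(i) If $\beta\gamma>1/4$, a $(2+\epsilon,\beta,\gamma)$-approximation can be found in polynomial time.*

*(ii) If $\beta\gamma<1/4$, finding a $(3-\epsilon,\beta,\gamma)$-approximation is NP-hard.*

Both lower bounds hold even when $\ell_H$ assigns every point to a nearest historical center.

The next proposition collects three simple complements. Its first two parts show that the factors in Theorem 1 are exact. Its third part shows that, on ambient instances and under the Strong Exponential Time Hypothesis (SETH), the base 2 in the running time of OverCover is optimal. The proof is in Appendix A.1.

**Proposition 1.** *Consider ambient instances with $p=\infty$, and let $0<\epsilon<1$.*

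*(i) GreedyAndProject finds a feasible clustering of cost at most $3\,\mathrm{opt}$.*

*(ii) For all $\beta$ and $\gamma$, finding a $(2-\epsilon,\beta,\gamma)$-approximation is NP-hard.*

*(iii) Under SETH, a feasible clustering of cost at most $(3-\epsilon)\,\mathrm{opt}$ cannot be found in time $(2-\epsilon)^k\,\mathrm{poly}(|V|)$.*

## 4 Algorithms

We prove Theorem 1(i) here. Theorem 2(i) applies the same idea to a linear program, and is proved in Appendix A.2.

**Notation.** For a radius $r$, the *weight* $w(h)$ of $h\in H$ is the number of points $x\in X$ with $\ell_H(x)=h$ and $d(x,h)\le r$. Every clustering of radius $r$ must relabel the other $n-w(H)$ points. This leaves the budget $b'=b-n+w(H)$.

### 4.1 Overview of the HedgeAndCarve algorithm

OverCover guesses the set $D^*$ of historical centers that an optimal solution closes. A wrong guess $D$ turns out to cost at most one extra center for each element of $D^*\setminus D$. We therefore hedge: we keep each historical center with probability proportional to its weight, capped at one. After derandomization, $k+1$ guesses suffice.

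> **Algorithm 1: HedgeAndCarve**
>
> For every distance $r$ in the instance with $b'\ge0$, and every set $D$ in the list of Lemma 2:
>
> 1. Let $K=H\setminus D$.
> 2. Choose a maximal subset $S$ of $\{x\in X: d(x,K)>r\}$ with pairwise distances greater than $2r$.
> 3. Open $C=K\cup S$. A point keeps its label if that label is in $K$ and within distance $r$. Every other point goes to a nearest center.
>
> Return the cheapest $(\beta,\gamma)$-solution found.

### 4.2 Analysis

Fix an optimal clustering with centers $C^*$, and let $D^*=H\setminus C^*$. For $r=\mathrm{opt}$, this clustering preserves at most $w(H)-w(D^*)$ labels. Hence $w(D^*)\le b'$.

**Lemma 1.** *Let $r=\mathrm{opt}$ and $w(D)\le\beta b'$. Steps 1–3 give cost at most $2r$, relabel at most $\beta b$ points, and open at most $k+|D^*\setminus D|$ centers.*

*Proof.* The cost bound follows from the maximality of $S$. The number of relabeled points is at most $(b-b')+w(D)\le\beta b$.

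The points of $S$ have pairwise different optimal centers, and none of these centers is in $K$. Thus $|S|\le k-|C^*\cap K|$, and $|C|\le k+|K\setminus C^*|=k+|D^*\setminus D|$. ∎

The experiments of [11] use a single guess that closes as many centers as the budget allows. If $D$ is a largest set of weight at most $b'$, then $|D^*\setminus D|\le\min\{|D|,k-|D|\}\le k/2$. Hedging halves this bound, up to one center.

**Lemma 2.** *Given $w$ and $b'\ge0$, one can list in polynomial time at most $k+1$ sets $D\subseteq H$, each of weight at most $\beta b'$, with the following property. Every $D^*\subseteq H$ of weight at most $b'$ satisfies $|D^*\setminus D|\le k/(4\beta)+1$ for some listed $D$.*

*Proof.* If $w(H)\le\beta b'$, list $H$. Otherwise put $f_h=\max\{0,1-\mu w(h)\}$, where $\mu\in(0,1]$ satisfies $\sum_h w(h)f_h=\beta b'$. Such a $\mu$ exists and is easy to compute: the sum is continuous and piecewise linear in $\mu$, and it falls from $w(H)$ to $0$. Then

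$$\sum_{h\in D^*}(1-f_h)\le\mu b'=\frac1\beta\sum_{h\in H}\mu w(h)\max\{0,1-\mu w(h)\}\le\frac{k}{4\beta}.\tag{1}$$

Starting at $0$, lay out consecutive half-open intervals $I_h$ of length $f_h$, in order of nonincreasing weight. For $u\in[0,1)$, let $D_u$ consist of those $h$ for which $I_h$ contains one of $u+1,u+2,\dots$. There are at most $k+1$ different sets $D_u$, and we list them.

Let $g$ equal $w(h)$ on $I_h$ and $0$ beyond the last interval. Since $g$ is nonincreasing,
$$w(D_u)\le\sum_{j\ge1}g(u+j)\le\int_0^\infty g=\beta b'.$$

For uniform $u$, the probability that $h\in D_u$ is the length of $I_h\cap[1,\infty)$. Removing $[0,1)$ shortens the intervals by at most $1$ in total. So (1) gives $\mathbb E|D^*\setminus D_u|\le k/(4\beta)+1$. ∎

If $\beta\gamma\ge1/4$, then $k/(4\beta)\le\gamma k$. Lemmas 1 and 2 therefore prove Theorem 1(i).

## 5 Lower bounds

**Notation.** We write $[q]=\{1,\dots,q\}$. The *density* of a subset is its size divided by the size of its ground set. By *averaging* we mean the following fact: a $[0,1]$-valued random variable with mean at least $u+v$, where $u,v\ge0$, is at least $u$ with probability at least $v$.

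A *clause* over sets $H$ and $Z$ is a pair $(h,S)$, with *head* $h\in H$ and nonempty *body* $S\subseteq Z$. It should be read as "if $h$ is closed, some element of $S$ must be opened". The clause lies *inside* $(A,B)$ if $h\in A$ and $S\subseteq B$.

**Theorem 3.** *For all rationals $y,\xi\in(0,1)$ there are an integer $s$ and a number $\delta\in(0,1]$ for which the following problem is NP-hard.*

*The input is a nonempty multiset $P$ of clauses over $H$ and $Z$, where $|H|\ge3/\xi$ and $|Z|=s|H|/2$. All bodies have size at most $s$, and all elements of $H$ head equally many clauses. The task is to distinguish two cases.*

- **Yes:** *There are $D^*\subseteq H$ and $Z^*\subseteq Z$, with $|D^*|=y|H|$ and $|Z^*|\le(y+\xi)|H|/2$, such that $Z^*$ meets the body of every clause with head in $D^*$.*
- **No:** *For all $A\subseteq H$ and $B\subseteq Z$ of density at least $\xi$, at least $\delta|P|$ clauses lie inside $(A,B)$.*

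Section 5.2 derives both lower bounds from this theorem, and Section 5.3 proves it.

### 5.1 Overview of the reduction

Heads become historical centers, and each clause becomes a data point adjacent to its head and its body. We take $y=1/(2\beta)$ and add about $k/(4\beta)$ remote points, each of which needs its own center.

In the Yes case the optimum closes $yk$ historical centers. It spends about half of the freed centers on $Z^*$ and the rest on the remote points.

An algorithm can afford to close about $\beta yk=k/2$ historical centers. A center placed on a clause is adjacent to one head and to at most $s$ elements of $Z$. In the No case, radius below 3 requires reaching almost every closed head or almost all of $Z$, and the latter takes about $k/2$ centers. Either way, closing historical centers frees almost nothing, so the remote points must be served by extra centers.

### 5.2 Proof of Theorems 1(ii) and 2(ii)

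Let $y=1/(2\beta)$. Since $\gamma<y/2$, we can fix a rational $\xi>0$ with $(y-\xi)/2\ge\gamma+2\xi$. Take an instance from Theorem 3 and let $k=|H|$.

**Construction.** Let $F$ be a set of $\lfloor(y-\xi)k/2\rfloor$ new points, and put $n_0=|H|+|Z|+|F|$. Let $W$ be the number of clauses per head. By repeating all clauses equally often, we ensure $W\ge\beta n_0$. For finite $p$ we also ensure $W\ge3^pn_0$.

Let $V=H\cup Z\cup P\cup F$, where repeated clauses are different points. Join each clause to its head and to every element of its body. On $H\cup Z\cup P$, use the distance in this graph, truncated at $3$. Each point of $F$ is at distance $3|P|$ from every other point. This defines a metric.

For Theorem 1 take $X=P\cup F$, and for Theorem 2 take $X=V$. Label every data point with a nearest point of $H$; for a clause, this is its head. Set $b=\lfloor ykW\rfloor+n_0$.

**Yes case.** Open $(H\setminus D^*)\cup Z^*\cup F$. The number of centers is at most
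$$k-yk+\frac{(y+\xi)k}{2}+\frac{(y-\xi)k}{2}=k.$$

Clauses with head in $D^*$ move to an adjacent point of $Z^*$, and the other clauses keep their labels. Points of $F$ serve themselves. In the proper instance, points of $H\cup Z$ go to any center in $H\setminus D^*$, at distance at most $3$.

At most $b$ points are relabeled. Thus $\mathrm{opt}\le1$ in the instance for Theorem 1. In the instance for Theorem 2,
$$\mathrm{opt}^p\le|P|+3^pn_0\le2|P|.$$

**No case.** Consider a $(\beta,\gamma)$-solution with centers $C$. If $F\not\subseteq C$, its cost is at least $3|P|$, which is at least the bounds derived below. So assume $F\subseteq C$.

Let $D=H\setminus C$ and $\nu=|C\cap(P\cup Z)|$. Closing a head relabels $W$ clauses, so
$$|D|\le\beta b/W\le k/2+1.$$

Counting centers gives $k-|D|+|F|+\nu\le(1+\gamma)k+1$. Since $|F|\ge(\gamma+2\xi)k-1$ and $\xi k\ge3$, we obtain
$$\nu\le|D|-2\xi k+2\le|D|-\xi k-1\le(1/2-\xi)k.$$

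Obtain $A$ from $D$ by removing the heads of the clauses in $C$. Obtain $B$ from $Z\setminus C$ by removing the bodies of the clauses in $C$. Then
$$|A|\ge|D|-\nu\ge\xi k,\qquad |B|\ge sk/2-s\nu\ge2\xi|Z|.$$

Hence at least $\delta|P|$ clauses lie inside $(A,B)$. Such a clause is not a center, is not adjacent to a center, and shares no neighbor with a center. Its distance from $C$ is therefore at least $3$.

The cost is thus at least $3$ for $p=\infty$, and at least $3(\delta|P|)^{1/p}$ for finite $p$. The gaps between the two cases are $3$ and $3(\delta/2)^{1/p}$, respectively. Since $\delta$ does not depend on $p$, the second gap exceeds $3-\epsilon$ for all large $p$. ∎

### 5.3 Proof of Theorem 3

We start from a weaker statement, in which $A$ and $B$ must be dense in the same places. Suppose that a ground set is partitioned into blocks. A block is *$\alpha$-heavy* for a set $A$ if at least an $\alpha$ fraction of the block belongs to $A$.

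**Lemma 3.** *For every integer $q\ge2$ and every $\alpha\in(0,1)$ there are $\delta(q,\alpha)\in(0,1]$ and a polynomial-time reduction with the following properties.*

*The reduction maps a 3CNF formula $\varphi$ to a set $\Omega$, partitioned into blocks of equal size. For each $\theta\in[q]$ it also gives a random clause $(h,S)$, called a $\theta$-clause, with $h$ uniform on $\Omega$, $S\subseteq\Omega$ and $|S|\le\theta+2$. Its sample space is uniform and has polynomial size.*

*(i) If $\varphi$ is satisfiable, there are sets $\Omega^\theta\subseteq\Omega$ of density $\theta/q$, for $\theta\in[q]$, such that $\Omega^1$ meets the body of every $\theta$-clause with head in $\Omega^\theta$.*

*(ii) Suppose that $\varphi$ is unsatisfiable, and that at least an $\alpha$ fraction of the blocks are $\alpha$-heavy for both $A$ and $B$. Then, for every $\theta$, a random $\theta$-clause lies inside $(A,B)$ with probability at least $\delta(q,\alpha)$.*

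The proof is in Appendix A.3. The lemma alone does not suffice, because $A$ and $B$ may occupy different blocks. We therefore take a product of $m$ such systems. A dense subset of the product cannot avoid the blocks of $A$ in all $m$ coordinates at once.

**Parameters.** Let $m=\lceil(4/\xi)\ln(2/\xi)\rceil$. Choose $q$ so that $yq$ is an integer and
$$(y+2/q)(1+2/q)^{m-1}\le y+\xi.$$
Put $s=(yq+2)(q+2)^{m-1}$, so that $sq^{-m}\le y+\xi$. Starting from $\zeta_1=\xi/(2m)$, define for $j\in[m]$
$$\alpha_j=\zeta_j/4,\qquad \delta_j=\delta(q,\alpha_j),\qquad \zeta_{j+1}=\zeta_j\delta_j/4.$$
All these numbers are independent of $\varphi$. Let $\Omega_j$ be the system that Lemma 3 produces from $\varphi$ with parameters $q$ and $\alpha_j$.

**Construction.** Let $\Pi=\Omega_1\times\dots\times\Omega_m$, and define
$$H=[m]\times\Pi\times[2],\qquad Z=\Pi\times[sm].$$
Then $|Z|=s|H|/2$ and $|H|\ge3/\xi$. The *type* of $(i,z,e)\in H$ is the pair $(i,z_i)$. Draw a random clause as follows.

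1. Choose $i\in[m]$ and $l\in[sm]$ uniformly and independently.
2. Independently for each $j$, draw a clause $(h_j,S_j)$ of $\Omega_j$. Use a $yq$-clause for $j=i$ and a $q$-clause for $j\ne i$.
3. The head is a uniform element of type $(i,h_i)$. The body is $S_1\times\dots\times S_m\times\{l\}$.

The head is uniform on $H$, and the body has size at most $s$. All probabilities have a common denominator that is polynomial in $|\varphi|$. We let $P$ contain each clause with multiplicity proportional to its probability.

**Completeness.** Suppose that $\varphi$ is satisfiable. Let $D^*$ consist of the heads of type $(i,\omega)$ with $\omega\in\Omega_i^{yq}$, and let
$$Z^*=\Omega_1^1\times\dots\times\Omega_m^1\times[sm].$$
Then $|D^*|=y|H|$ and $|Z^*|=q^{-m}|Z|\le(y+\xi)|H|/2$.

Consider a clause with head in $D^*$. By Lemma 3(i), $S_i$ meets $\Omega_i^1$. For $j\ne i$ we have $\Omega_j^q=\Omega_j$, so $S_j$ meets $\Omega_j^1$ as well. Hence the body meets $Z^*$.

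**Soundness.** Suppose that $\varphi$ is unsatisfiable, and let $A\subseteq H$ and $B\subseteq Z$ have density at least $\xi$.

*Step 1: finding a coordinate where $A$ and $B$ overlap.* Fix $l$ such that $B_0=\{z\in\Pi:(z,l)\in B\}$ has density at least $\xi$.

Let $A_i$ be the set of $\omega\in\Omega_i$ for which $A$ contains at least a $\xi/2$ fraction of the heads of type $(i,\omega)$. *Mark* the blocks of $\Omega_i$ that are $\xi/4$-heavy for $A_i$, and let $g_i$ be their fraction. Averaging twice gives $\sum_i g_i\ge\xi m/4$.

The fraction of $z\in\Pi$ with no coordinate in a marked block is
$$\prod_i(1-g_i)\le e^{-\xi m/4}\le\xi/2.$$
So we can fix $i$ for which
$$B_1=\{z\in B_0: z_i\text{ lies in a marked block}\}$$
has density at least $\xi/(2m)=\zeta_1$. Condition on the random clause using these values of $i$ and $l$. This event has probability $1/(sm^2)$.

*Step 2: fitting the body into $B_1$.* Reveal the clauses $(h_j,S_j)$ in order, and define
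$$B_{j+1}=\{z\in\Omega_{j+1}\times\dots\times\Omega_m: S_j\times\{z\}\subseteq B_j\}.$$
As an exception, set $B_{i+1}=\emptyset$ if $h_i\notin A_i$. For $j=m$, the ground set is the empty product, which has one element.

Suppose that $B_j$ has density at least $\zeta_j$. By averaging, for at least a $\zeta_j/2$ fraction of the tuples $z$, the fiber $\{\omega:(\omega,z)\in B_j\}$ has density at least $\zeta_j/2$. For such a fiber, at least an $\alpha_j$ fraction of the blocks are $\alpha_j$-heavy.

If $j=i$, all these blocks are marked, because each element of $B_i$ extends to an element of $B_1$. Since $\alpha_i\le\xi/4$, they are also $\alpha_i$-heavy for $A_i$.

Apply Lemma 3(ii) to the fiber, with head set $A_i$ if $j=i$ and $\Omega_j$ otherwise. Each such $z$ belongs to $B_{j+1}$ with probability at least $\delta_j$. The expected density of $B_{j+1}$ is therefore at least $\zeta_j\delta_j/2=2\zeta_{j+1}$. By averaging, this density is at least $\zeta_{j+1}$ with probability at least $\zeta_{j+1}$.

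It follows that $B_{m+1}$ is nonempty with probability at least $\zeta_2\cdots\zeta_{m+1}$. In that event the body is contained in $B$, and $h_i\in A_i$. The head then lies in $A$ with probability at least $\xi/2$. So the No case holds with
$$\delta=\frac{\xi}{2sm^2}\,\zeta_2\cdots\zeta_{m+1}.\qquad∎$$

## 6 Conclusion and future work

For ambient label-consistent $k$-center, the product $\beta\gamma$ alone decides whether the best polynomial-time factor is 2 or 3, unless P = NP. The optimal trade-off is attained by guesses that depend only on the weights of the historical clusters.

On proper instances, our lower bound needs $p$ to be finite, so that the cost of $H\cup Z$ is negligible. It also needs $p$ to be very large, because $\delta$ is tiny. It would be interesting to find the trade-off on proper instances for $p=\infty$ and for small $p$. Another question is how the best running time on ambient instances falls from $2^k$ to polynomial as the number of extra centers grows from $0$ to $k/4$.

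## A Omitted proofs

### A.1 Proof of Proposition 1

**(i)** We repeat the argument of [11], which does not need $V=X$. Let $r=\mathrm{opt}$, found by trying all distances, and give weight $0$ to the points outside $H$. Take a maximal $S\subseteq X$ with pairwise distances greater than $2r$. The balls of radius $r$ around $S$ are disjoint, and $C^*$ meets each of them.

Choose a heaviest point in each ball, and then the $k-|S|$ heaviest remaining points. By an exchange argument, the resulting set $C$ has maximum weight among the sets of at most $k$ points that meet every ball. Hence $w(C)\ge w(C^*)\ge n-b$. Keep the labels counted by $w(C)$, and send every other point to a nearest center. This clustering is feasible and has cost at most $3r$.

**(ii)** Given a graph, let $X=V$ be its vertex set, with distance $1$ on edges and $2$ on non-edges. Take $b=n$ and any historical clustering. If the graph has a dominating set of size $k$, then a $(2-\epsilon,\beta,\gamma)$-approximation gives one of size at most $(1+\gamma)k+1$. Approximating minimum dominating set within any constant factor is NP-hard [9].

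**(iii)** Under SETH, for every $\epsilon'>0$ there is a constant $c$ such that Hitting Set with $k$ elements and sets of size at most $c$ has no $O((2-\epsilon')^k)$-time algorithm [7]. Take such an instance, with elements $H$, family $E$ and target size $t\in[k]$.

Let $W=|E|+k+1$. The data consist of:

- one point for each set of $E$, adjacent to its elements;
- for each $h\in H$, a group of $W$ points with historical label $h$, each adjacent to all of $H$;
- $k-t$ isolated points.

The remaining historical labels are arbitrary. Let $V=H\cup X$, use graph distance truncated at $3$, and set $b=(k-t+1)W-1$. The instance has size polynomial in $k$.

A hitting set of size $t$, together with the isolated points, gives a feasible clustering of cost $1$.

Conversely, a feasible clustering of cost below $3$ opens all isolated points. The budget forces it to keep at least $t$ historical centers, so it keeps exactly $t$ and opens nothing else. A point representing a set is at distance $1$ from its elements and at distance $3$ from the rest of $H$. The kept centers therefore form a hitting set. ∎

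### A.2 Proof of Theorem 2(i)

Since $\gamma>1/(4\beta)$, we can fix a rational $\tau\in(0,1)$ and an integer $k_0$ such that
$$\frac{k+k/(4\beta)+2}{1-\tau}\le(1+\gamma)k\qquad\text{for all }k\ge k_0.\tag{2}$$

If $k<k_0$, enumerate all center sets. For each, first relabel the points whose historical center is closed, discarding the set if this exceeds the budget. Then spend the remaining budget on the largest savings. This finds an optimum.

Now assume $k\ge k_0$. Write $h(x)=\ell_H(x)$ and $e_x=d(x,h(x))^p$. Solve the linear program that minimizes $\sum_x c_x$, where $c_x=\sum_v a_{xv}d(x,v)^p$, subject to
$$0\le a_{xv}\le o_v\le1,\qquad \sum_v a_{xv}=1,\qquad \sum_v o_v\le k,\qquad \sum_x(1-a_{x,h(x)})\le b.$$
Its value $\mathrm{LP}$ is at most $\mathrm{opt}^p$.

**Choosing the historical centers.** Put $s_x=a_{x,h(x)}/o_{h(x)}\in[0,1]$, with $0/0=0$. Consider the polytope of vectors $u\in[0,1]^H$ with
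$$\sum_x s_xu_{h(x)}\ge n-\beta b,\qquad \sum_x s_xu_{h(x)}e_x\le\mathrm{LP}.\tag{3}$$

It contains the vector $\kappa$ given by $\kappa_h=\max\{0,1-\beta(1-o_h)\}$. Indeed, the second inequality holds because $\kappa_h\le o_h$. The first follows by summing
$$1-s_x\kappa_{h(x)}\le1-s_x+\beta s_x(1-o_{h(x)})\le\beta(1-a_{x,h(x)}).$$

Moreover, $\kappa_h(1-o_h)\le1/(4\beta)$ for every $h$. Choose a vertex $u$ of the polytope that minimizes $\sum_h u_h(1-o_h)$, and let $K$ be its support. A vertex has at most two fractional coordinates, so
$$\sum_{h\in K}(1-o_h)\le\frac{k}{4\beta}+2.\tag{4}$$

**Choosing the labels to keep.** Among the points with $h(x)\in K$, let $Y$ consist of the $\max\{0,\lceil n-\beta b\rceil\}$ points with smallest $e_x$. By (3), there are enough such points.

Let $Q$ be the denominator of $\beta$. If $Y\ne\emptyset$, spread mass $n-\beta b$ over the points with $h(x)\in K$, at most one unit per point, in increasing order of $e_x$. This is the cheapest way to spread that mass, so by (3) it costs at most $\mathrm{LP}$. It gives at least $1/Q$ to each point of $Y$. Hence $\sum_{x\in Y}e_x\le Q\cdot\mathrm{LP}$.

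**Choosing the new centers.** Let $R_x=(c_x/\tau)^{1/p}$. By Markov's inequality, the closed ball of radius $R_x$ around $x$ has total $o$-value at least $1-\tau$.

Scan the points whose balls miss $K$, in order of nondecreasing $R_x$. Add a point to $S$ if its ball is disjoint from the balls of the points already added. Afterwards every $x$ is within distance $2R_x$ of $K\cup S$. Also,
$$(1-\tau)|S|\le k-\sum_{h\in K}o_h.$$
Together with (2) and (4), this gives $|K\cup S|\le(1+\gamma)k$.

Keep the labels of $Y$, and send all other points to a nearest center of $K\cup S$. This relabels at most $\beta b$ points and costs at most $(Q+2^p/\tau)^{1/p}\,\mathrm{opt}$. The factor tends to $2$ as $p\to\infty$. ∎

### A.3 Proof of Lemma 3

We first show that dense families of strings contain an almost complete cover. Put
$$t=\left\lceil\tfrac12q^2(q+2)^3\ln(1/\alpha)\right\rceil.$$

**Claim 4.** *Let $\Lambda$ be any finite set, let $\theta\in[q]$, and let $\mathcal A,\mathcal B\subseteq[q]^\Lambda$ have density at least $\alpha$. There are $a\in\mathcal A$ and $c_0,\dots,c_\theta\in\mathcal B$ such that*
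$$T=\{\lambda\in\Lambda: a(\lambda)\le\theta\text{ and }c_j(\lambda)\ne1\text{ for all }j\}$$
*has at most $t$ elements.*

*Proof.* We generate the $\theta+2$ strings together, one coordinate at a time. Given the whole past, the next symbol of each string follows the law of a uniform member of its family, conditioned on that string's own prefix. Each string is then uniform on its family, however the symbols within a coordinate are coupled.

At coordinate $\lambda$, let $g$ be the conditional probability of $a(\lambda)\le\theta$, and let $g_j$ be that of $c_j(\lambda)=1$.

If $g\le\sum_j g_j$, couple the symbols so that $\lambda\notin T$. To do so, represent the events by arcs on a circle of length $1$, and lay the arcs of lengths $g_0,\dots,g_\theta$ end to end over the arc of length $g$. Otherwise draw the symbols independently and call $\lambda$ *bad*.

At a bad coordinate,
$$\Bigl(g-\frac\theta q\Bigr)+\sum_{j=0}^{\theta}\Bigl(\frac1q-g_j\Bigr)>\frac1q.$$
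So one of the conditional laws has total variation distance greater than $1/(q(q+2))$ from the uniform law on $[q]$. By Pinsker's inequality [6], its relative entropy with respect to that law is at least $2/(q(q+2))^2$.

By the chain rule, for each string the expected sum of these relative entropies over all coordinates is at most $\ln(1/\alpha)$. There are at most $q+2$ strings, so the expected number of bad coordinates is at most $t$. Every element of $T$ is bad, so some outcome has $|T|\le t$. ∎

**Label cover.** A label cover instance is a biregular bipartite graph with sides $U$ and $U'$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\sigma$ satisfies $e=(u,u')$ if $\pi_e(\sigma(u))=\sigma(u')$.

We use the following theorem [1, 19]; see [8, Theorem 3.1]. For every $\eta>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to label cover over $\Sigma$ with two properties:

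- If $\varphi$ is satisfiable, some labeling satisfies all edges.
- Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges.

We may assume $|U|=|U'|$. To arrange this, make $|U'|$ copies of each vertex of $U$ and $|U|$ copies of each vertex of $U'$, and join all copies of adjacent vertices by the original constraint. Choosing one random copy of each vertex shows that the optimum does not change.

We apply the theorem with
$$\Gamma=t+tq^t\ln(1/\alpha),\qquad \eta=\frac{\alpha^2}{8\Gamma^2}.$$

**Layers.** Let $L=\lceil2/\alpha\rceil$ and $\Lambda=\Sigma^L$. For $0\le j\le L$, layer $j$ is $(U')^j\times U^{L-j}$. The layers have equal size. Let $N$ be their disjoint union, and call its elements *nodes*. Nodes take labels in $\Lambda$.

A random *link* is drawn as follows. Choose independent uniform edges $e_l=(u_l,u'_l)$ for $l\in[L]$, and put
$$v_j=(u'_1,\dots,u'_j,u_{j+1},\dots,u_L).$$
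Choose $i,j\in\{0,\dots,L\}$ independently and uniformly.

- If $i<j$, the link is $(v_i,v_j,\pi)$, where $\pi:\Lambda\to\Lambda$ applies $\pi_{e_l}$ in the coordinates $i<l\le j$ and the identity elsewhere. We call such a link *forward*.
- Otherwise the link is $(v_i,v_i,\mathrm{id})$.

A labeling $\sigma:N\to\Lambda$ satisfies $(v,v',\pi)$ if $\pi(\sigma(v))=\sigma(v')$. We need four facts.

**(a)** Each $v_j$ is uniform on its layer, by biregularity. Hence the first node of a link is uniform on $N$.

**(b)** If $\varphi$ is satisfiable, applying a satisfying labeling in every coordinate satisfies all links.

**(c)** If $\varphi$ is unsatisfiable, then under any labeling a link is forward and satisfied with probability at most $\eta$. Indeed, fix $i<j$ and all edges except $e_j$. Then $v_i$ depends only on $u_j$, and $v_j$ only on $u'_j$. The $j$-th coordinates of their labels define a labeling of the original instance, which satisfies $e_j$ whenever the link is satisfied.

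**(d)** If $G\subseteq N$ has density at least $\alpha$, a link is forward with both ends in $G$ with probability at least $\alpha^2/4$. Indeed, let $J=|\{j:v_j\in G\}|$, so that $\mathbb EJ\ge\alpha(L+1)\ge2$. By convexity, the probability is
$$\frac{\mathbb E[J(J-1)]}{2(L+1)^2}\ge\frac{(\mathbb EJ)^2}{4(L+1)^2}\ge\frac{\alpha^2}{4}.$$

**Clauses.** Let $\Omega=N\times[q]^\Lambda$, with one block for each node. To draw a $\theta$-clause, draw a link $(v,v',\pi)$ and independent uniform strings $a,c_0,\dots,c_\theta,c'\in[q]^\Lambda$.

Call the strings *valid* if every $\lambda$ with $a(\lambda)\le\theta$ satisfies
$$c_j(\lambda)=1\text{ for some }j,\qquad\text{or}\qquad c'(\pi(\lambda))=1.$$
If they are not valid, replace $c_0$ by the all-ones string, which makes them valid.

The head is $(v,a)$, and the body is $\{(v,c_0),\dots,(v,c_\theta),(v',c')\}$. By (a), the head is uniform on $\Omega$. Since $L$ and $|\Lambda|$ are constants, the sample space has polynomial size.

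**Proof of (i).** Take $\sigma$ from (b), and let
$$\Omega^\theta=\{(v,a):a(\sigma(v))\le\theta\}.$$
This set has density $\theta/q$. If the head of a $\theta$-clause is in $\Omega^\theta$, then validity at $\lambda=\sigma(v)$ puts an element of its body in $\Omega^1$.

**Proof of (ii).** Let $G$ be the set of nodes whose blocks are $\alpha$-heavy for both $A$ and $B$. For $v\in G$, let $A_v,B_v\subseteq[q]^\Lambda$ be the parts of $A$ and $B$ in the block of $v$. Apply Claim 4 to $A_v$ and $B_v$, and fix the resulting strings and the set $T_v$.

Call a set $T\subseteq\Lambda$ *blocked at $v$* if $|T|\le t$ and no string of $B_v$ equals $1$ throughout $T$. Blocked sets are nonempty. If $M$ blocked sets are pairwise disjoint, then $\alpha\le(1-q^{-t})^M$, and so $M\le q^t\ln(1/\alpha)$.

Let $J_v$ be the union of a maximal family of pairwise disjoint sets blocked at $v$. Then $J_v$ meets every set blocked at $v$, and $|T_v\cup J_v|\le\Gamma$.

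Label each $v\in G$ independently with a uniform element of $T_v\cup J_v$. If that set is empty, or if $v\notin G$, use any label. Consider a forward link $(v,v',\pi)$ with both ends in $G$. If $\pi(T_v)$ is blocked at $v'$, then it meets $J_{v'}$, so the link is satisfied with probability at least $\Gamma^{-2}$. By (c), links of this kind have total probability at most $\eta\Gamma^2=\alpha^2/8$.

Together with (d), this shows that with probability at least $\alpha^2/8$ the link has both ends in $G$ and $\pi(T_v)$ is not blocked at $v'$. In that case some $c'\in B_{v'}$ equals $1$ throughout $\pi(T_v)$. With the strings fixed for $v$, it forms a valid tuple whose clause lies inside $(A,B)$.

That tuple is drawn with probability at least $q^{-(q+3)|\Lambda|}$. Hence (ii) holds with
$$\delta(q,\alpha)=\frac{\alpha^2}{8}\,q^{-(q+3)|\Lambda|},$$
which depends only on $q$ and $\alpha$. ∎
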